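# A Square-Root Threshold for $k$-Median on a Tree with Varying Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sum-aggregate $k$-median, introduced by Chakrabarty, Conroy and Sarkar, one set of $k$ centers must serve the same points under $T$ metrics. We study the case where the metrics are $T$ assignments of edge lengths to one $n$-vertex tree, and every vertex is both a client and a facility. An approximation scheme is known for constant $T$.

For unrestricted $T$, we show that no polynomial-time $n^{1/2-\varepsilon}$-approximation exists under the Satisfiability Hypothesis (SAT instances of length $s$ need time $2^{s^{1-o(1)}}$). We match this with a polynomial-time $\sqrt k$-approximation. More generally, for each integer $r\ge2$, time $\exp(O(\log^{r-1}(nT)))$ suffices for ratio $k^{1/r}$ and, under the same hypothesis, not for ratio $n^{1/r-\varepsilon}$.

We also show that every polylogarithmic ratio is NP-hard, and that the exact problem is W[1]-hard when parameterized by $T$.

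## 1 Introduction

Trees are the standard easy case of $k$-median: dynamic programming solves the problem exactly in polynomial time [KH79, Tam96]. Suppose now that the tree stays fixed while its edge lengths vary, as travel times do, and that the centers must be chosen once for all scenarios. This is the following case of the aggregate clustering problem of Chakrabarty, Conroy and Sarkar [CCS25].

**Definition 1 (Aggregate $k$-Median on a Tree).** The input is a tree $G=(V,E)$ on $n$ vertices, an integer $k\in[n]$, and $T$ nonnegative length functions on $E$, with path metrics $d_1,\dots,d_T$. For $S\subseteq V$ let $\mathrm{cost}(d_t;S)=\sum_{v\in V}d_t(v,S)$. Given an aggregator $\Psi$, the goal is to find $S\subseteq V$ of size $k$ minimizing $\Psi(\mathrm{cost}(d_t;S):t\in[T])$.

We call $\Psi$ *normalized* if $\max_t x_t\le\Psi(x)\le\sum_t x_t$ for all $x\geq 0$. Every $\ell_p$ norm is normalized. The *sum-aggregate* problem has $\Psi(x)=\sum_t x_t$.

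For the sum, [CCS25] gives a $(1+\varepsilon)$-approximation in time $f(T,\varepsilon)\,\mathrm{poly}(n)$. That paper also proves inapproximability on stars when $T$ is large, but its reduction depends on forbidding a center at the middle of the star. The authors single out trees in which every vertex is a client and a facility as an open direction. In particular, they ask whether $f(T)\,\mathrm{poly}(n,k)$ time allows an exact solution.

We ask how far their approximation scheme can be improved in this setting, either by removing the factor $f(T,\varepsilon)$ or by removing the error $\varepsilon$.

### 1.1 Our Findings

Our tight bounds assume the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [SH90]. We use it in the equivalent form that, for every $\delta>0$, 3SAT with $s$ clauses has no deterministic $2^{O(s^{1-\delta})}$-time algorithm. SH is weaker than the exponential time hypothesis and is consistent with the recently announced refutations of the latter; see [MIT26].

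**Polynomial hardness.** Under SH, no polynomial-time algorithm has ratio $n^{1/2-\varepsilon}$, and no $\exp(O(\log^{r-1}n))$-time algorithm has ratio $n^{1/r-\varepsilon}$ (Theorem 4). This holds for every normalized aggregator, with unweighted clients and $T\le n^\eta$ for any fixed $\eta>0$.

The reason is that a tree with varying lengths can compose a hitting set instance with itself, which raises the optimum to any desired power (Theorem 2). The same construction shows that every polylogarithmic ratio is NP-hard (Corollary 3).

**A matching algorithm.** For the sum aggregator and each fixed $r\ge2$, we obtain ratio $k^{1/r}$ in time $\exp(O(\log^{r-1}(nT)))$, up to a factor polynomial in the input length (Theorem 10). Under SH, the optimal exponent is therefore $1/2$ in polynomial time, $1/3$ in time $(nT)^{O(\log nT)}$, and so on. The algorithm also shows that, for $T\le\mathrm{poly}(n)$, NP-hardness cannot go beyond polylogarithmic ratios unless NP has subexponential algorithms (Remark 15).

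**Exact solutions.** The exact sum-aggregate problem is W[1]-hard when parameterized by $T$ (Theorem 5). Unless FPT = W[1], this gives a negative answer, for $k$-median, to the question of [CCS25] about exact algorithms.

**Open Directions.** Our polynomial-time algorithm has a very large degree, and a practical $O(\sqrt k)$-approximation would be interesting. For other normalized aggregators we lose an extra factor $T$, so the bounds match only when $T=n^{o(1)}$. We do not treat the $k$-supplier objective.

### 1.2 Related Works

The closest work is [CCS25], whose star reduction uses one metric for each set of a hitting set instance. We reuse that idea. Our algorithm views the problem as choosing $k$ vertices so that the missed subtrees have small weight. This amounts to deleting vertices from a chordal graph to lower its independence number, which Lucke and Mann [LM22] proved NP-hard.

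Composing a monotone formula with itself is a known way to amplify a gap; see [ABMP01]. To use it tightly, we need hitting set instances whose gap is large compared with the ground set. Nelson [Nel07] studied this regime, in the language of set cover, and proved a subpolynomial lower bound.

We assemble the instances we need from known tools:

- curves, as in [ALM+98];
- list recovery of multiplicity codes [Kop15, KT22];
- the conversion of a monotone test into one set per rejecting input, as in [LZ26, GR26].

One step of our algorithm combines greedy set cover [Chv79] with enumeration over groups, an idea from exponential-time set cover algorithms [CKW09].

## 2 Hardness of Approximation

Both tree constructions start from a tree $G_0$ whose vertices are partitioned into connected *groups*. We obtain $G$ by attaching a new leaf, called an *anchor*, to every vertex of $G_0$. We set $k$ to the number of anchors plus the number of groups.

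Fix a large number $\Delta$. To describe a metric, we declare some vertices of $G_0$ *active*. We then specify lengths for some edges that join two active vertices, or an active vertex and its anchor. The anchor edge of every inactive vertex has length $0$. All remaining edges have length $\Delta$.

We always include the *frame metric*, in which all vertices of $G_0$ are active and the edges inside groups have length $0$. Call a solution *proper* if it consists of all anchors and one vertex from each group. A proper solution costs $0$ in the frame metric, and any other solution costs at least $\Delta$. Under a proper solution, anchors and inactive vertices pay nothing in any metric.

**Theorem 2 (Powering a hitting set instance).** *Let $\mathcal X$ be a nonempty family of nonempty subsets of $[N]$, $N\ge2$, whose smallest hitting set has size $\tau$. Let $\ell\ge1$ be an integer. In time $\mathrm{poly}(N^\ell,|\mathcal X|)$ one can build an instance of Definition 1 with*
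$$N^\ell<n\le 8N^\ell,\qquad T=|\mathcal X|+2,$$
*and lengths in $\{0,1,n\}$, whose optimum is exactly $\tau^\ell$ for every normalized aggregator.*

*Proof.* Take the complete $N$-ary tree of depth $\ell$, and call its nodes *gates*. An internal gate $g$ has children $g_1,\dots,g_N$. In $G_0$, each gate $g$ becomes a group of two adjacent vertices $g^-$ and $g^+$, and $g^-$ is joined to each $g_i^+$. There are at most $2N^\ell$ gates, and each accounts for four vertices of $G$. Set $\Delta=n$. A proper solution turns $g$ *on* if it opens $g^+$ rather than $g^-$.

For each $X\in\mathcal X$ we define a metric $d_X$. Its active vertices are the $+$ vertex of the root gate and, for each internal gate $g$, the vertices of the star
$$\{g^-\}\cup\{g_i^+:i\in X\}.$$
These stars are disjoint, and their edges have length $0$. A proper solution costs $0$ in $d_X$ if the root is on and every internal gate that is on has an on child $g_i$ with $i\in X$. Otherwise it costs at least $n$.

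In the last metric, the active vertices are the $g^-$ of the leaf gates, and their anchor edges have length $1$. Here a proper solution pays the number of leaf gates that are on.

- Let $I$ be a hitting set of size $\tau$. Turn on exactly the gates reachable from the root using only child indices in $I$. This costs $\tau^\ell$ in the last metric and $0$ in all others.
- Conversely, consider a solution of aggregate cost less than $n$. It is proper and costs $0$ in every $d_X$. Hence the root is on, and the on children of each internal gate that is on form a hitting set. By induction on depth, at least $\tau^\ell$ leaf gates are on.

Since $\tau^\ell<n$, the optimum is $\tau^\ell$. ∎

**Corollary 3.** *For every constant $c$ and every normalized aggregator, it is NP-hard to approximate aggregate $k$-median on a tree within $(\log n)^c$.*

*Proof.* For some constant $c_0>0$ it is NP-hard, given a family on $[N]$ and an integer $\kappa$, to distinguish $\tau\le\kappa$ from $\tau\ge c_0\kappa\log N$ [RS97, DS14]. Apply Theorem 2 with a constant $\ell>c$. Then $\log n=O(\log N)$, so the gap $(c_0\log N)^\ell$ exceeds $(\log n)^c$ for large $N$. ∎

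A different hitting set instance and a much larger $\ell$ give our main lower bound. Its proof is in Section 2.1.

**Theorem 4 (Polynomial hardness).** *Fix an integer $r\ge2$, constants $0<\gamma<1/r$ and $\eta>0$, and a normalized aggregator. Suppose aggregate $k$-median on a tree has a deterministic $n^\gamma$-approximation running in time $\exp(O(\log^{r-1}n))$, on instances with $T\le n^\eta$ and lengths in $\{0,1,n\}$. Then 3SAT with $s$ clauses can be solved in time $2^{O(s^\lambda)}$ for every*
$$\lambda>\frac{(r-1)\gamma}{1-\gamma}.$$
*The right side is less than $1$, so under SH there is no such approximation.*

The next reduction concerns exact algorithms when there are few metrics.

**Theorem 5 (Hardness of exact solutions).** *Sum-aggregate $k$-median on a tree is W[1]-hard parameterized by $T$, even with polynomially bounded integer lengths.*

*Proof.* We reduce from Multicolored Clique, which is W[1]-hard in the number $q$ of colors [CFK+15]. Let the color classes $V_1,\dots,V_q$ be copies of $[\nu]$. Let $E_{ij}=E_{ji}$ be the set of edges between $V_i$ and $V_j$, which we may assume is nonempty. For $e\in E_{ij}$, write $e_i\in[\nu]$ for its endpoint in $V_i$.

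There are $Q=q+\binom q2$ groups, one for each $V_i$ and each $E_{ij}$. A group has a *hub* with one child, called an *option*, for each member of the corresponding set. Each option $e\in E_{ij}$ also has $\nu-1$ children in its group. Joining the hubs in a path gives $G_0$.

For each ordered pair $i\neq j$ we define a metric $d_{ij}$. Its active vertices are all hubs, the options in $V_i$ and $E_{ij}$, and $e_i-1$ children of each $e\in E_{ij}$. Edges between hubs, and edges from an option to its active children, have length $0$. The edge from option $v\in V_i$ to its hub has length $2v$. The edge from option $e\in E_{ij}$ to its hub has length $2\nu$. We will choose $\Delta>4\nu$.

Suppose a proper solution picks an option in every group, including $v\in V_i$ and $e\in E_{ij}$. Its cost in $d_{ij}$ is
$$2Qv+\sum_{v'\in V_i\setminus\{v\}}(2v'+2v)+\Big(\sum_{e'\in E_{ij}}e'_i-e_i\Big)(2\nu+2v).$$
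The only term involving both choices is $-2ve_i$. The cost therefore equals
$$(v-e_i)^2+\phi_{ij}(v)+\psi_{ij}(e)$$
for explicit, polynomially bounded integer functions $\phi_{ij}$ and $\psi_{ij}$.

For an option $x$, let $a(x)$ be the sum of its $\phi$ or $\psi$ terms over all these metrics. Put
$$\Gamma=1+\sum_x|a(x)|,\qquad C_0=\sum_x(\Gamma+a(x)),\qquad \Delta=C_0+4\nu+1.$$
In one last metric, exactly the options are active, and the anchor edge of $x$ has length $\Gamma+a(x)$. Here a proper solution pays $C_0$ minus the sum of $\Gamma+a(x)$ over its open options.

- An improper solution costs more than $C_0-Q\Gamma$. So does a proper solution with fewer than $Q$ open options, by the choice of $\Gamma$.
- A proper solution with $Q$ open options costs $C_0-Q\Gamma$ plus the sum of the squares $(v-e_i)^2$. All the squares vanish exactly when the chosen edges join the chosen vertices.

Thus the optimum is at most $C_0-Q\Gamma$ if and only if there is a multicolored clique. We used $T=q(q-1)+2$ metrics. ∎

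**Remark 6.** Zero lengths are only a convenience. Replacing them by $1/(n^2T)$ raises the total cost of each solution by less than $1$, which preserves all of our lower bounds. Also, the costs in Theorem 5 are polynomially bounded integers. Hence no $(1+\varepsilon)$-approximation runs in time $f(T)\,\mathrm{poly}(n,1/\varepsilon)$ unless FPT = W[1].

### 2.1 Proof of Theorem 4

We use quasilinear PCPs, in their usual bipartite form, together with parallel repetition.

**Lemma 7 ([Din07, Raz98]).** *There are a finite alphabet $\Sigma$, a constant $c>0$, and a polynomial-time map from 3CNF formulas with $s$ clauses to bipartite constraint graphs over $\Sigma$ with at most $s\cdot\mathrm{polylog}\,s$ vertices and edges, such that:*

- *If the formula is satisfiable, some labeling satisfies every edge.*
- *Otherwise, for every $q\geq1$, the following game has value at most $2^{-cq}$. Sample $q$ independent uniform edges. One player sees and labels their left endpoints, and the other their right endpoints. They win if all $q$ constraints hold.*

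For a univariate polynomial $f$, write $J_\sigma f(y)=(f(y),f'(y),\dots,f^{(\sigma-1)}(y))$. The next lemma is a weak list-recovery bound for multiplicity codes. Its proof follows the method of [Kop15, KT22].

**Lemma 8.** *Let $p$ be prime, let $\sigma,h,D$ be positive integers, and let $Y\subseteq\mathbb F_p$ satisfy $|Y|>\sigma hD$. If $\Omega\subseteq\mathbb F_p^\sigma$ has $|\Omega|<h^\sigma$, then at most $p^{\sigma+2}$ polynomials $f$ of degree at most $D$ satisfy $J_\sigma f(y)\in\Omega$ for all $y\in Y$.*

*Proof.* Assume $\Omega\neq\emptyset$. By counting dimensions, some nonzero polynomial $Q_0(z_0,\dots,z_{\sigma-1})$ with individual degrees below $h$ vanishes on $\Omega$. While $Q_i$ is nonconstant, let $Q_{i+1}$ be its partial derivative in the highest-indexed variable that it contains. Since $\sigma h<p$, this sequence reaches a nonzero constant in fewer than $p$ steps.

Write $Q[f]=Q(f,f',\dots,f^{(\sigma-1)})$. For $f$ as in the statement, $Q_0[f]$ has degree at most $\sigma hD$ and vanishes on $Y$, so it is zero. Hence there is an $i$ with $Q_i[f]=0$ and $Q_{i+1}[f]\ne0$. The latter has degree below $p$, so it is nonzero at some $y\in\mathbb F_p$.

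Let $z_e$ be the highest variable of $Q_i$. Differentiating $Q_i[f]=0$ a total of $l\ge1$ times gives
$$Q_{i+1}[f]\cdot f^{(e+l)}+R_l(f,f',\dots,f^{(e+l-1)})=0,$$
where the polynomial $R_l$ depends only on $Q_i$ and $l$. Thus $i$, $y$ and $J_\sigma f(y)$ determine every derivative of $f$ at $y$. Since $D<p$, they determine $f$. There are at most $p^{\sigma+2}$ such triples. ∎

**Lemma 9.** *Fix integers $m\ge1$ and $b\ge4$. Given a 3CNF formula with $s$ clauses, for $s$ sufficiently large, one can compute a prime $p=s^{1/m+o(1)}$ and, in time $\exp(O(p^{b+1}))$, a nonempty family of nonempty subsets of a ground set of size $p^{m+b}$. Its minimum hitting set size $\tau$ satisfies:*

- *$\tau\le p^{m+1}$ if the formula is satisfiable;*
- *$\tau>p^{m+b-2}$ otherwise.*

*Proof.* Take the graph of Lemma 7, with at most $s'$ vertices and edges, where $s\le s'\le s\cdot\mathrm{polylog}\,s$. Logarithms are base $2$. Let $u=\lceil (s')^{1/m}\rceil$, let $p$ be a prime between $u\lceil\log^5s\rceil$ and twice that number, and let $\mathbb F=\mathbb F_p$. Identify the vertices with points of $\{0,\dots,u-1\}^m\subseteq\mathbb F^m$, and $\Sigma$ with a subset of $\mathbb F$. Set
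$$q=\lceil\log^3s\rceil,\quad D=muq,\quad \sigma=\lceil(b+4)\log p\rceil,\quad h=\Big\lfloor\frac{p-1}{b\sigma^m}\Big\rfloor,\quad Y=\mathbb F\setminus[q].$$
Since $\sigma=O(\log s)$, for large $s$ we have
$$|Y|>2\sigma D,\qquad p>bh\sigma^m,\qquad h^b>p^{b-1}.\tag{1}$$

**The ground set.** Let $U=\mathbb F^m\times\mathbb F^b$. A *germ* is an $m$-variate polynomial $\rho$ with individual degrees below $\sigma$. List its $\sigma^m$ coefficients in a fixed order, and let $\hat\rho$ be the univariate polynomial with these coefficients. A set $\Lambda\subseteq U$ *offers* $\rho$ at $x\in\mathbb F^m$ if $(x,J_b\hat\rho(y))\in\Lambda$ for all $y\in\mathbb F$.

A *curve* is a map $\chi:\mathbb F\to\mathbb F^m$ whose coordinates are polynomials of degree at most $q$. It *passes through* $(v_1,\dots,v_q)$ if $\chi(i)=v_i$ for all $i\in[q]$. We say that $\Lambda$ *supports* a polynomial $f$ of degree at most $D$ along $\chi$ if, for every $y\in Y$, it offers at $\chi(y)$ a germ $\rho$ with
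$$J_\sigma f(y)=J_\sigma\big[\rho(\chi(\cdot)-\chi(y))\big](y).\tag{2}$$

**The family.** A *test* consists of edges $e_1,\dots,e_q$, a curve $\chi_1$ through their left endpoints, and a curve $\chi_2$ through their right endpoints. It *accepts* $\Lambda$ if $\Lambda$ supports some $f_1$ along $\chi_1$ and some $f_2$ along $\chi_2$ such that $(f_1(i),f_2(i))$ satisfies $e_i$ for every $i$.

Acceptance is monotone in $\Lambda$ and depends only on $\Lambda\cap R$, where $R=(\chi_1(Y)\cup\chi_2(Y))\times\mathbb F^b$. For each rejected $\Lambda'\subseteq R$, add $R\setminus\Lambda'$ to the family. A set $\Lambda$ misses $R\setminus\Lambda'$ exactly when $\Lambda\cap R\subseteq\Lambda'$. So $\Lambda$ is a hitting set if and only if every test accepts it.

There are at most $(s')^qp^{2m}$ tests, and $|R|\le2p^{b+1}$ for each. Acceptance can be checked in time $\exp(O(p\log p))$ by enumerating polynomials and germs. This proves the time bound.

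**Completeness.** Extend a satisfying labeling to a polynomial $\Phi$ on $\mathbb F^m$ with individual degrees below $u$. For each $x$, obtain a germ $\rho_x(z)$ from $\Phi(x+z)$ by deleting every monomial that has an exponent of at least $\sigma$. Let
$$\Lambda=\{(x,J_b\hat\rho_x(y)):x\in\mathbb F^m,\ y\in\mathbb F\},$$
so that $|\Lambda|\le p^{m+1}$. Under the substitution $z=\chi(\xi)-\chi(y)$, each deleted monomial becomes divisible by $(\xi-y)^\sigma$. Hence $\Lambda$ supports $\Phi\circ\chi$ along every curve $\chi$, and all tests accept.

**Soundness.** Suppose all tests accept a set $\Lambda$ with $|\Lambda|\le p^{m+b-2}$. Call $x$ *crowded* if at least $h^b$ elements of $\Lambda$ have first coordinate $x$. By (1), less than a $1/p$ fraction of $\mathbb F^m$ is crowded. At an uncrowded point, at most $p^{b+2}$ germs are offered. This is Lemma 8 with $(b,h,\sigma^m,\mathbb F)$ in place of $(\sigma,h,D,Y)$.

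Fix a $q$-tuple of vertices. For a uniformly random curve $\chi$ through it and any $y\in Y$, the point $\chi(y)$ is uniform in $\mathbb F^m$. By a union bound, some such curve has no crowded point in $\chi(Y)$. Fix one such curve for each tuple.

Along this curve, the right side of (2) takes at most $p\cdot p^{b+2}<2^\sigma$ values, over all $y\in Y$ and all offered germs. By Lemma 8 with $h=2$, at most $p^{\sigma+2}$ polynomials are supported.

Now let each player pick a uniformly random supported polynomial $f$ along the curve fixed for their question, and answer $(f(1),\dots,f(q))$. Every test accepts, so on every tuple of edges the players win with probability at least
$$p^{-2\sigma-4}=2^{-O(\log^2s)}>2^{-cq}.$$
By Lemma 7, the formula is satisfiable.

Finally, add $U$ to the family to make it nonempty. By completeness, the family can contain an empty set only if the formula is unsatisfiable. In that case, output all singletons of $U$ instead. ∎

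*Proof of Theorem 4.* For a large constant $m$, let $b$ be the least integer with $b-3>\gamma(m+b)$. Then $b\ge4$, and $(b+1)/m\to\gamma/(1-\gamma)$ as $m\to\infty$. Fix $m$ so that $(r-1)(b+1)/m<\lambda$.

Apply Lemma 9, and then Theorem 2 with $N=p^{m+b}$ and $\ell=p^{b+1}$. We get $\log n=\Theta(\ell\log p)$ and $\log T=O(\ell)$, so $T\le n^\eta$ for large $s$.

The optimum is at most $p^{(m+1)\ell}$ if the formula is satisfiable, and more than $p^{(m+b-2)\ell}$ otherwise. For large $s$, the ratio of these bounds satisfies
$$p^{(b-3)\ell}>\big(8p^{(m+b)\ell}\big)^\gamma\ge n^\gamma.$$
The bounds hold both for the given aggregator and for the maximum. So the largest of the $T$ costs of an $n^\gamma$-approximate solution tells us whether the formula is satisfiable. The total time is
$$\exp\big(O((\ell\log p)^{r-1})\big)=\exp\big(s^{(r-1)(b+1)/m+o(1)}\big)\le 2^{O(s^\lambda)}.\qquad∎$$

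## 3 A $k^{1/r}$-approximation on Trees

**Theorem 10.** *There is an absolute constant $C$ such that, for every integer $r\ge2$, sum-aggregate $k$-median on a tree has a deterministic $k^{1/r}$-approximation running in time $\exp\big((C\log(nT))^{r-1}\big)$ times a polynomial in the input length. In particular, there is a polynomial-time $\sqrt k$-approximation.*

**From distances to subtrees.** Fix a metric $d_t$ and a client $v$. Let $0=\delta_0<\dots<\delta_l$ be the distinct distances from $v$. For $i<l$, give the closed ball of radius $\delta_i$ around $v$ the weight $\delta_{i+1}-\delta_i$. For nonempty $S$, the distance $d_t(v,S)$ is the total weight of those balls that $S$ misses.

Balls in a tree are connected. Collecting them over all $t$ and $v$ gives a family $\mathcal B$ of at most $Tn^2$ subtrees, with weights $w$. For $P\subseteq V$ define
$$\mathrm{pen}(P,S)=\sum_{X\in\mathcal B:\ X\subseteq P,\ X\cap S=\emptyset}w(X).$$
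Our objective is $\mathrm{pen}(V,S)$.

**Definition of the table.** A *piece* is a nonempty connected vertex set with at most two edges of $G$ leaving it. There are $O(n^2)$ pieces. For a piece $P$ and $0\le j\le|P|$, let $\mathrm{opt}(P,j)$ be the minimum of $\mathrm{pen}(P,S)$ over $S\subseteq P$ with $|S|=j$. It is nonincreasing in $j$.

In increasing order of $j$, we compute sets $S[P,j]\subseteq P$ of size $j$ such that
$$\mathrm{val}[P,j]:=\mathrm{pen}(P,S[P,j])\le\max(1,j)^{1/r}\cdot\mathrm{opt}(P,j).\tag{3}$$
The output is $S[V,k]$.

Let $K=40^r$ and $L=1+\ln(Tn^2)$. Entries with $j\le K$ are computed exactly by enumeration. Now fix $P$ and $j>K$, and let $S^*$ attain $\mathrm{opt}(P,j)$. We enumerate several guesses. Each guess is either discarded or produces at most $j$ vertices of $P$. We keep the best set produced and pad it to size $j$. It suffices to analyze the correct guess.

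First guess $B$ with $\mathrm{opt}(P,j)\le B\le2\,\mathrm{opt}(P,j)$. By considering the heaviest missed subtree, we may take $B$ to be $0$ or $2^aw(X)$ with $X\in\mathcal B$ and an integer $0\le a\le\lceil\log_2|\mathcal B|\rceil$. Put
$$\beta=(j/K)^{1/r}=j^{1/r}/40\geq1,\qquad\theta=\beta B/K.$$
We will reach penalty $19\beta B$ using only table entries with at most $j/K$ centers. We first build a solution that has the right number of centers in certain branches. We then repair it by moving centers toward the roots of those branches.

### 3.1 Building a base solution

**Guessing a skeleton.** In a tree with nonnegative vertex weights, one can delete fewer than $K$ vertices so that each component has at most a $1/K$ fraction of the weight. To see this, repeatedly take a lowest vertex whose remaining subtree exceeds that fraction, delete it, and set its subtree aside.

Apply this twice in $P$. The first time, give weight $1$ to each vertex of $S^*$. The second time, charge the weight of each $X\subseteq P$ missed by $S^*$ to one vertex of $X$. Add the endpoints in $P$ of the edges leaving $P$. This gives a nonempty set $Z_0$ of at most $2K$ vertices, which we guess. By (3), every piece $Q\subseteq P\setminus Z_0$ satisfies
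$$|S^*\cap Q|\le j/K,\qquad \mathrm{val}[Q,|S^*\cap Q|]\le\beta\,\mathrm{pen}(Q,S^*)\le\theta.\tag{4}$$

Let $W$ be the smallest subtree containing $Z_0$. Let $Z$ consist of $Z_0$ and the vertices of degree at least $3$ in $W$, so $|Z|\le4K$. The *segments* are the single vertices of $Z$ and the at most $4K$ paths that form $W\setminus Z$. The *branches* are the components of $P\setminus W$. Exactly one edge of $G$ leaves each branch, and it attaches the branch to $W$.

**Guessing vertices to open.** Call $x\in W$ *loose* if $x\in S^*$, or if some branch $H$ attached at $x$ has $\mathrm{val}[H,i]\le\theta$ for some $i<|S^*\cap H|$. In each segment, guess whether it has a loose vertex and, if so, the subpath from its first loose vertex to its last. Let $O$ be the set of endpoints of these subpaths, so $|O|\le12K$.

The *core* is the part of $W$ outside these subpaths. It has no loose vertex, and hence no vertex of $S^*$. A branch is *rigid* if it is attached to the core.

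Deleting $O$, the core and the rigid branches from $P$ leaves components that we call *free*. Each is either a branch attached to $O$, or the interior of a guessed subpath together with its branches. So each free component is a piece contained in $P\setminus Z_0$, and all its outside neighbors lie in $O$.

**Allocating centers.** For each rigid branch $H$, let $j_H$ be the least $i\le j/K$ with $\mathrm{val}[H,i]\le\theta$. For the free pieces, a knapsack dynamic program finds counts $i_Q\le j/K$ minimizing $\sum_Q\mathrm{val}[Q,i_Q]$ subject to
$$|O|+\sum_Hj_H+\sum_Qi_Q\le j.$$
We discard the guess if either step is infeasible. Let
$$S_0=O\cup\bigcup_HS[H,j_H]\cup\bigcup_QS[Q,i_Q].$$

**Lemma 11.** *The correct guess is not discarded, and $|S_0\cap H|=|S^*\cap H|$ for every rigid branch $H$. The subtrees $X\subseteq P$ of $\mathcal B$ that avoid both $S_0$ and the core have total weight at most $13\beta B$.*

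*Proof.* By (4), $j_H$ exists and is at most $|S^*\cap H|$. If it were smaller, $H$ would be attached to a loose vertex. So equality holds.

For the free pieces, start with the counts $|S^*\cap Q|$. Each $x\in O\setminus S^*$ is loose, so we can lower the count of one branch attached at $x$ while keeping its value at most $\theta$. These branches are free and distinct. The centers saved pay for $O\setminus S^*$, so the resulting counts are feasible.

The rigid branches and free pieces are disjoint, so (4) gives
$$\sum_H\mathrm{val}[H,j_H]+\sum_Q\mathrm{val}[Q,i_Q]\le\beta B+12K\theta=13\beta B.$$
A subtree of $P$ that avoids $O$ and the core lies inside one rigid branch or one free piece. If $S_0$ misses it, it is counted in this sum. ∎

### 3.2 Repairing the solution

Let $\mathcal R$ consist of the subtrees $X\subseteq P$ of $\mathcal B$ that meet the core and are missed by $S_0$. They avoid $O$, so they lie within the core and the rigid branches.

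Root each rigid branch $H$ at its vertex adjacent to the core. For a non-root vertex $c$, let $H_c$ be the piece formed by $c$ and its descendants, and let $n_c=|S_0\cap H_c|$. Note that $n_c\le j/K$.

If $n_c\ge1$, we call $c$ a *lift*. Performing the lift replaces $S_0\cap H_c$ by
$$S[H_c,n_c-1]\cup\{\mathrm{parent}(c)\}.$$
Its *price* is $\pi(c)=\mathrm{val}[H_c,n_c-1]$, and it *covers* $X\in\mathcal R$ if $\mathrm{parent}(c)\in X$. Each $X\in\mathcal R$ is connected and meets the core. Hence, if $c$ covers $X$, so does every lift that is an ancestor of $c$.

The *charge* of a set $A$ of lifts is its total price plus the weight of the members of $\mathcal R$ that it does not cover.

**Lemma 12.** *From any set $A$ of lifts one can compute $S\subseteq P$ with $|S|\le j$ and $\mathrm{pen}(P,S)\le13\beta B+\mathrm{charge}(A)$.*

*Proof.* Keep only the topmost lifts of $A$, which loses no coverage. Their sets $H_c$ are disjoint and contain none of their parents, so we can perform them all. This does not increase the number of centers.

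Let $X\subseteq P$ be missed by the resulting set $S$. If $X$ meets $H_c$ for a performed lift $c$, then $X\subseteq H_c$, because $\mathrm{parent}(c)\in S$. Its weight is then counted in $\pi(c)$. Otherwise $S_0$ also misses $X$. In that case $X$ is either counted in Lemma 11 or is an uncovered member of $\mathcal R$. ∎

The next lemma is where we need the exact counts from Lemma 11. Write $o_c=\mathrm{pen}(H_c,S^*)$.

**Lemma 13.** *There is a set $A^*$ of lifts that covers every member of $\mathcal R$ hit by $S^*$, and satisfies*
$$\sum_{c\in A^*}o_c\le B,\qquad \pi(c)\le n_c^{1/r}\,o_c\quad\text{for all }c\in A^*.$$

*Proof.* Let $X\in\mathcal R$ contain some $v\in S^*$. Since $v$ is not in the core, it lies in a rigid branch $H$. The path $\Pi$ from the root of $H$ to $v$ is contained in $X$. So $\Pi$ has a vertex of $S^*$ and no vertex of $S_0$.

The two solutions have equally many vertices in $H$. Therefore $S_0$ has more vertices than $S^*$ in $H\setminus\Pi$. This set is a disjoint union of sets $H_c$ with $\mathrm{parent}(c)\in\Pi$, so one of them has $|S^*\cap H_c|\le n_c-1$. That $c$ is a lift covering $X$, and $\mathrm{opt}(H_c,n_c-1)\le o_c$. Now (3) gives the bound on $\pi(c)$.

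Choose such a lift for each $X$, and let $A^*$ consist of the topmost chosen lifts. Their sets $H_c$ are disjoint, so $\sum o_c\le\mathrm{pen}(P,S^*)\le B$. ∎

It remains to compete with $A^*$. Greedy set cover loses a factor $L$, which we can afford only for lifts with few centers below them. We handle the other lifts by enumeration.

**Lemma 14.** *One can enumerate $\exp(O(KL^{r-1}))$ sets of lifts, in polynomial time each, such that one of them has charge at most $6\beta B$.*

*Proof.* Call a lift *small* if $n_c\le j/(KL^r)$, and *large* otherwise.

**Large lifts.** A large lift has *scale* $i\ge0$ if
$$\frac{j}{2^{i+1}K}<n_c\le\frac j{2^iK}.$$
Only scales with $2^i<L^r$ occur. Two incomparable lifts of scale $i$ cannot have a common ancestor of scale $i$. So the lifts of scale $i$ split into *chains*, each totally ordered by ancestry, with one chain for each topmost lift. The topmost lifts have disjoint sets $H_c$, so there are at most $2^{i+1}K$ chains.

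Divide these chains into as few *bundles* as possible, each with at most $\lceil2^{i/r}\rceil$ chains. The number $g$ of bundles over all scales satisfies
$$g\le\sum_{i\geq 0:\ 2^i<L^r}3K\,2^{i(1-1/r)}\le11KL^{r-1}.$$

If $g=0$, skip to the small lifts. Otherwise, for each bundle guess a *budget* $b$. The correct budget is the sum of $o_c$ over the lifts of $A^*$ in that bundle, rounded up to a multiple of $B/g$. These budgets sum to at most $2B$, so at most $\binom{3g}{g}\le8^g$ guesses suffice. (If $B=0$, all budgets are $0$.)

In every chain of a bundle with scale $i$ and budget $b$, select the highest lift of price at most $\beta2^{-i/r}b$, if there is one. The lifts selected in this bundle have total price at most
$$\lceil2^{i/r}\rceil\cdot\beta2^{-i/r}b\le2\beta b.$$
So all selected lifts together have price at most $4\beta B$.

By Lemma 13, each large $c\in A^*$ of scale $i$ has $\pi(c)\le\beta2^{-i/r}o_c$, which is within the limit for its chain. Hence $c$ or one of its ancestors is selected.

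**Small lifts.** Form a weighted set cover instance on the members of $\mathcal R$ that are still uncovered. Its sets are the small lifts, at their prices, and the singletons $\{X\}$, at price $w(X)$. Run the greedy algorithm, whose ratio is at most $L$ [Chv79], and select the lifts it picks.

One feasible cover consists of the small lifts of $A^*$ and the singletons of the subtrees missed by $S^*$. By Lemma 13, it costs at most $\beta B/L+B$.

- If $\beta\ge L$, greedy pays at most $\beta B+LB\le2\beta B$.
- If $\beta<L$, there are no small lifts. Every remaining subtree is then missed by $S^*$, and greedy pays at most $B\le\beta B$.

The total charge is at most $4\beta B+2\beta B$. ∎

*Proof of Theorem 10.* By Lemmas 12 and 14, the correct guess gives penalty at most
$$19\beta B\le38\beta\cdot\mathrm{opt}(P,j)\le j^{1/r}\cdot\mathrm{opt}(P,j).$$
This proves (3).

The table has $O(n^3)$ entries. For each entry we try polynomially many values of $B$, then $n^{O(K)}$ choices of $Z_0$ and subpaths, and then $\exp(O(KL^{r-1}))$ budget vectors. Comparisons involving $r$-th roots are made exactly by raising both sides to the power $r$. Since $K\le1600^{r-1}$ and $L=O(\log(nT))$, the running time is as claimed. ∎

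**Remark 15 (The limit of NP-hardness).** Theorem 10 allows $r$ to grow with $n$. Suppose $T\le\mathrm{poly}(n)$, fix $\delta>0$, and take
$$r=1+\Big\lfloor\frac{\delta\log n}{\log(C\log(nT))}\Big\rfloor.$$
For the sum aggregator, this gives ratio $O(\log n)^{1/\delta}$ in time $\exp(n^\delta)$ times a polynomial. NP-hardness of a superpolylogarithmic ratio on such instances would therefore give SAT a $2^{O(s^{\delta'})}$-time algorithm for every $\delta'>0$. In this sense, Corollary 3 is also best possible.

**Remark 16 (Weights and other aggregators).** Nonnegative client weights, even ones that depend on $t$, only rescale the weights in $\mathcal B$. So Theorem 10 extends to the generalized model of [CCS25]. For any normalized $\Psi$, the same output is a $Tk^{1/r}$-approximation, because $\Psi$ is within a factor $T$ of the sum.
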